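\documentclass[a4paper,twoside,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[A growth threshold for almost sure consensus]{Mixed Hegselmann-Krause pair interaction:\\ a growth threshold for almost sure consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\begin{abstract}
Under pair interaction, the mixed Hegselmann-Krause model updates opinions along a random matching of the social graph. We determine how fast an infinite connected graph may grow if any two individuals are to approach each other almost surely. We assume that the initial opinions are all within the confidence threshold of one another, and that the update rates are i.i.d.\ in time, finitely dependent in space, and have means bounded away from zero. Almost sure consensus holds if balls of radius $r$ uniformly have $o(r^2\sqrt{\log r})$ vertices. It can fail with probability one on a recurrent tree whose balls have $O(r^2\sqrt{\log r})$ vertices, although consensus holds there in probability. For growth $O(r^2(\log r)^\beta)$ with $0\le\beta\le1/2$, the difference between two neighbors is almost surely $O((\log t)^{\beta-1/2})$, and this order is attained.
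\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model~\cite{HK} and the Deffuant model~\cite{Deffuant}, individuals compromise only with those whose opinions are within a confidence threshold $\epsilon>0$ of their own. Li~\cite{mHK,mHK2} placed both in a common framework, the mixed HK model, and extended it to infinite graphs in~\cite{Li}. We are concerned with its pair interaction, in which many disjoint pairs may compromise at the same time step.

Throughout, the \emph{social graph} $G$ is infinite, connected and of bounded degree, with edge set $E$ and graph distance $\dist$. Its \emph{growth} is
$$V(r)=\sup_i|\{j:\dist(i,j)\le r\}|.$$
Individual $i$ has opinion $x_i(t)\in\mathbb{R}^d$ at time $t$, and the initial opinions are deterministic. They are \emph{$\epsilon$-trivial} if $\|x_i(0)-x_j(0)\|\le\epsilon$ for all $i,j$. By \emph{consensus} we mean that $\|x_i(t)-x_j(t)\|\to0$ as $t\to\infty$ for all $i,j$. Each edge $e$ has a random \emph{rate} $\mu_e(t)\in[0,1/2]$. We call the law of the rates a \emph{local rule} if
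\begin{itemize}
\item the families $(\mu_e(t))_{e\in E}$, $t\ge0$, are independent and identically distributed, and $U_t=\{e:\mu_e(t)>0\}$ is a matching,\vspace{2pt}
\item there is $\gamma>0$ such that $c_e:=\EE\mu_e(0)\ge\gamma$ for all $e\in E$, and\vspace{2pt}
\item $E$ can be split into a finite number $\chi$ of classes such that the rates $\mu_e(0)$ within each class are independent.
\end{itemize}
The last condition holds whenever the rates have a finite range of dependence. In the notation of~\cite{Li}, the two ends of $e\in U_t$ have degree of stubbornness $1-2\mu_e(t)$. The opinions evolve by
\begin{equation}\label{eq:model}
x_i(t+1)=x_i(t)+\sum_{e=(i,j)\in E}\mu_e(t)\,\one\{\|x_i(t)-x_j(t)\|\le\epsilon\}\,\big(x_j(t)-x_i(t)\big).
\end{equation}
The basic example is the \emph{$(q,\mu)$ marking rule}, with $0<q<1$ and $0<\mu\le1/2$, which is familiar from load balancing~\cite{GM}. At each time, every edge is marked independently with probability $q$. A marked edge with no marked adjacent edge gets rate $\mu$, and all other edges get rate zero. This is a local rule. The rule that selects a single edge of an infinite graph at each step is not local.

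Theorem~3 of~\cite{Li} asserts consensus on every connected graph, provided that each edge can be selected and that selected pairs move equally, at rates bounded away from zero. Its proof uses the sum of $\|x_i-x_j\|^2$ over all pairs, which is infinite unless all opinions agree, and the assertion needs further hypotheses. Two obstacles are easy to see. Neighbors more than $\epsilon$ apart may never interact, so we assume $\epsilon$-trivial opinions. Also, if the network with conductances $c_e$ has a nonconstant bounded harmonic function, then a small multiple of it is an $\epsilon$-trivial configuration whose expectation never changes. Recurrence removes the second obstacle, and it is guaranteed for growth up to $r^2\log r$. We show that there is a third obstacle, caused by rare events, and that it appears exactly at growth $r^2\sqrt{\log r}$.

Most earlier work on infinite graphs concerns continuous time and i.i.d.\ initial opinions. Lanchier~\cite{Lanchier} and H\"aggstr\"om~\cite{Haggstrom} found the critical threshold of the Deffuant model on $\mathbb{Z}$. H\"aggstr\"om and Hirscher~\cite{HH} showed that on integer lattices two neighbors are almost surely either finally blocked or finally concur. Without a confidence threshold, Gantert and Vilkas~\cite{GV} proved convergence in $L^2$ on graphs of bounded degree, and Elboim, Peres and Peretz~\cite{EPP} proved almost sure convergence under a moment of order greater than four. For deterministic opinions, Sau~\cite{Sau} studied concentration around the mean on discrete tori. The works~\cite{water,tea} ask how far a deliberately chosen sequence of updates can carry an opinion. In our example, such a sequence occurs by chance infinitely often.

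\section{Main results}
The first result is the example. The graph is a line with finite trees attached, and it is the same for all marking rules. The initial opinions take only two values, and no interaction is ever blocked.

\begin{theorem}\label{thm:example}
For each $0\le\beta\le1/2$, there are a recurrent tree of maximum degree three with $V(r)=O(r^2(\log r)^\beta)$, an edge $(i,j)$, and initial opinions in $\{0,\epsilon\}$ with the following property. For every marking rule there is $\delta>0$ such that, almost surely,
$$\limsup_{t\to\infty}\,(\log t)^{1/2-\beta}\,|x_i(t)-x_j(t)|\ge\delta\epsilon.$$
In particular, for $\beta=1/2$, consensus has probability zero.
\end{theorem}

Marking rules satisfy all the hypotheses of~\cite[Theorem 3]{Li}. Hence that statement cannot be recovered, in the almost sure sense, by assuming $\epsilon$-triviality, bounded degree and recurrence. It does become true for local rules as soon as the growth is of smaller order than in the example.

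\begin{theorem}\label{thm:consensus}
Assume that the rule is local, the initial opinions are $\epsilon$-trivial, and $V(r)=o(r^2\sqrt{\log r})$. Then consensus holds almost surely.
\end{theorem}

This covers, for instance, every infinite connected subgraph of $\mathbb{Z}^2$. The next theorem shows that the rate in Theorem~\ref{thm:example} is the worst possible for each $\beta$. It also shows that consensus holds in probability on the tree where it fails almost surely.

\begin{theorem}\label{thm:rates}
Assume that the rule is local, the initial opinions are $\epsilon$-trivial, and $V(r)=O(r^2(\log r)^\beta)$ for some $0\le\beta<1$. There is $C<\infty$ such that, for every edge $(i,j)$,
$$\EE\|x_i(t)-x_j(t)\|\le C\epsilon(\log t)^{\beta-1}\quad\hbox{for all }t\ge2,$$
and, almost surely,
$$\limsup_{t\to\infty}\,(\log t)^{1/2-\beta}\,\|x_i(t)-x_j(t)\|\le C\epsilon.$$
\end{theorem}

Informally, the exponent $1/2$ arises as follows. By time $t$, an edge has been idle for stretches of length of order $\log t$. During such a stretch, a path of length $\sqrt{\log t}$ on either side of the edge comes close to equilibrium, so the opinion drop along the path concentrates on that edge. The drop is of order $\epsilon$ if the resistance beyond the path, which can be as small as $(\log t)^{1-\beta}$, is comparable with the length of the path. Lemma~\ref{lem:subgaussian} below shows that no other rare event is more efficient, on any graph of bounded degree.

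\section{Properties of the model}
The rule is local throughout this section. Updates keep the opinions in their initial convex hull, so for $\epsilon$-trivial opinions the indicator in~\eqref{eq:model} always equals one. The dynamics are then linear. After translating, rescaling and treating each coordinate separately, we may assume that $x_i(0)\in[-1,1]$.

Orient the edges arbitrarily. For $e=(i,j)$, write $\nabla_ef=f_i-f_j$ and $b_e=\one_i-\one_j$. Inner products and norms are taken with respect to counting measure. We have $x(t+1)=A_tx(t)$ and $u(t):=\EE x(t)=Q^tx(0)$, where
$$A_t=I-\sum_e\mu_e(t)\,b_eb_e^{\top},\qquad Q=\EE A_t=I-\sum_ec_e\,b_eb_e^{\top}.$$
These matrices are symmetric and stochastic. Since $U_t$ is a matching, the conductances $c_e$ at any vertex sum to at most $1/2$. For finitely supported $f$,
\begin{equation}\label{eq:dissipation}
\|f\|_2^2-\|A_tf\|_2^2=\sum_e2\mu_e(t)(1-\mu_e(t))(\nabla_ef)^2\ge\sum_e\mu_e(t)(\nabla_ef)^2.
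\end{equation}

We use the dual process of H\"aggstr\"om~\cite{Haggstrom}. Fix a vertex $o$, let $B_0,B_1,\dots$ be independent copies of $A_0$, and put
$$\xi_0=\one_o,\qquad \xi_{s+1}=B_s\xi_s.$$
Each $\xi_s$ is a finitely supported probability vector. If $B_s=A_{t-1-s}$ for $s<t$, then $x_o(t)=\langle\xi_t,x(0)\rangle$. The following deterministic bound is due to Gollin et al.~\cite{tea}; see~\cite[Theorem 2.1]{GV} for general rates. We include their argument for completeness.

\begin{lemma}[\cite{tea,GV}]\label{lem:tea}
For all $s$ and $i$, we have $\xi_s(i)\le1/(\dist(o,i)+1)$.
\end{lemma}

\begin{proof}
Let $F_i=\dist(o,i)/(\dist(o,i)+1)$ and $F(S)=\prod_{i\in S}F_i$. The functions $f$ with $\sum_{i\in S}f_i\le1-F(S)$ for all finite $S$ form a convex set containing $\one_o$. Replace the values at the ends of an edge $(i,j)$ by their average. The sum over $S$ changes only if exactly one end, say $i$, is in $S$. It then becomes the average of the old sums over $S\cup\{j\}$ and $S\setminus\{i\}$, which is at most
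$$1-F(S\setminus\{i\})\frac{1+F_iF_j}{2}\le1-F(S).$$
Here we used $F_i(2-F_j)\le1$, which follows from $\dist(o,j)\ge\dist(o,i)-1$. So the set is preserved by averaging along an edge, and by convexity it is preserved by an update at any rate in $[0,1/2]$. Each $\xi_s$ results from finitely many such updates. Now take $S=\{i\}$.
\end{proof}

A standard argument of Nash type shows that the dual process spreads out with high probability.

\begin{lemma}[spreading]\label{lem:spreading}
Let $0<h\le1$ and $m=\lceil16/(\gamma h^4)\rceil$. Then $\PP(\|\xi_n\|_2>h)\le2^{-\lfloor n/m\rfloor}$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Let $f$ be a finitely supported probability vector with maximum $a$. Follow an infinite self-avoiding path from a point where the maximum is attained. We reach a value at most $a/2$ in fewer than $2/a$ steps. By the Cauchy-Schwarz inequality,
$$\sum_e(\nabla_ef)^2\ge a^3/8\ge\|f\|_2^6/8.$$
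Start the dual process from any such $f$, and let $y_s=\EE\|\xi_s\|_2^2$. By~\eqref{eq:dissipation} and Jensen's inequality, $y_{s+1}\le y_s-\gamma y_s^3/8$. Hence $y_{s+1}^{-2}\ge y_s^{-2}+\gamma/4$ and $y_m\le2/\sqrt{\gamma m}\le h^2/2$. Thus, from any starting vector, the norm exceeds $h$ after $m$ steps with probability at most $1/2$. The norm never increases, so the Markov property completes the proof.
\end{proof}

Next we bound a martingale by the amount that it dissipates. Telescoping~\eqref{eq:dissipation} for such a purpose is a known device in load balancing~\cite{SS}, and the use of H\"older's inequality over independent classes follows~\cite{Janson}.

\begin{lemma}\label{lem:martingale}
Let $g,h,W>0$ be constants. For $0\le s<n$, let $v_s$ be a deterministic function with $\sup_e|\nabla_ev_s|\le g$, and let $\eta_s$ be a finitely supported function determined by $B_0,\dots,B_{s-1}$. Assume that
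$$0\le\eta_s\le h\qquad\hbox{and}\qquad\sum_{s<n}\big(\|\eta_s\|_2^2-\|B_s\eta_s\|_2^2\big)\le W.$$
Then $M=\sum_{s<n}\langle(B_s-Q)\eta_s,v_s\rangle$ satisfies
$$\PP(|M|\ge\lambda)\le2\exp\Big(\frac{W}{4\chi h^2}-\frac{\lambda}{4\chi gh}\Big)\quad\hbox{for all }\lambda>0.$$
\end{lemma}

\begin{proof}
Let $\theta=\pm1/(4\chi gh)$. Fix $s$ and condition on $B_0,\dots,B_{s-1}$. Write $\mu_e$ for the rates of $B_s$ and $f_e=\nabla_e\eta_s$, and put
$$z_e=\theta(c_e-\mu_e)f_e\nabla_ev_s-4\chi\theta^2g^2\mu_ef_e^2.$$
With $w=\chi|\theta|g|f_e|\le1/4$, we have
$$y:=\chi z_e=(c_e-\mu_e)\sigma w-4\mu_ew^2$$
for a constant $\sigma\in[-1,1]$. Therefore $|y|\le1/4$ and $\EE y=-4c_ew^2$. Since $\EE\mu_e^2\le c_e/2$,
$$\EE y^2\le(2w^2+32w^4)\,\EE\mu_e^2\le2c_ew^2.$$
It follows that $\EE e^y\le1+\EE y+\EE y^2\le1$. H\"older's inequality over the $\chi$ classes, and independence within each class, give
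$$\EE\exp\Big(\sum_ez_e\Big)\le\prod_e\big(\EE e^{\chi z_e}\big)^{1/\chi}\le1.$$
The first terms of the $z_e$ sum to $\theta\langle(B_s-Q)\eta_s,v_s\rangle$. By~\eqref{eq:dissipation}, the sum of $\mu_ef_e^2$ over all $e$ and $s$ is at most $W$. Iterating over $s$, we obtain
$$\EE e^{\theta M}\le\exp(4\chi\theta^2g^2W)=\exp\big(W/(4\chi h^2)\big).$$
Apply Markov's inequality with both signs of $\theta$.
\end{proof}

Applied directly to $\eta_s=\xi_s$, where $h=1$, Lemma~\ref{lem:martingale} gives only an exponential tail. The threshold requires a Gaussian tail. To obtain it, we apply the lemma only to the mass that has traveled a distance $R$, which Lemma~\ref{lem:tea} forces to be thinly spread.

\begin{lemma}[Gaussian tail]\label{lem:subgaussian}
Let $v$ be a deterministic function with $\sup_e|\nabla_ev|\le g$ and $\|(I-Q)v\|_\infty\le\zeta$. For all integers $n\ge0$ and $R\ge1$,
$$\PP\big(|\langle\xi_n,v\rangle-v_o|>4Rg+n\zeta\big)\le2e^{-R^2/(4\chi)}.$$
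\end{lemma}

\begin{proof}
We may assume that $g>0$ and $v_o=0$. Let $D=\{i:\dist(o,i)<R\}$, and define
$$\sigma_0=\one_o,\qquad\sigma_{s+1}=\one_D\cdot B_s\sigma_s,\qquad\iota_{s+1}=\one_{D^c}\cdot B_s\sigma_s,\qquad\eta_s=\xi_s-\sigma_s.$$
Then $\eta_0=0$ and $\eta_{s+1}=B_s\eta_s+\iota_{s+1}$, so all these functions are nonnegative. The function $\sigma_n+\sum_{s<n}\iota_{s+1}$ is a probability vector supported within distance $R$ of $o$.

We claim that $\eta_s\le1/R$ for all $s$. Outside $D$, this follows from $\eta_s\le\xi_s$ and Lemma~\ref{lem:tea}. Inside $D$, we have $\eta_{s+1}=B_s\eta_s$, so it follows by induction. Consequently,
$$\|\eta_{s+1}\|_2^2-\|B_s\eta_s\|_2^2=\langle\iota_{s+1},\eta_{s+1}+B_s\eta_s\rangle\le\frac2R\|\iota_{s+1}\|_1.$$
Summing over $s$ and using $\eta_0=0$, we get
$$\sum_{s<n}\big(\|\eta_s\|_2^2-\|B_s\eta_s\|_2^2\big)\le\frac2R.$$
Now decompose
$$\langle\xi_n,v\rangle=\Big\langle\sigma_n+\sum_{s<n}\iota_{s+1},v\Big\rangle+\sum_{s<n}\langle\eta_s,(Q-I)v\rangle+\sum_{s<n}\langle(B_s-Q)\eta_s,v\rangle.$$
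The first term is at most $Rg$ in absolute value, and the second is at most $n\zeta$. To the third, apply Lemma~\ref{lem:martingale} with $h=1/R$, $W=2/R$ and $\lambda=(R+2)g$. The resulting probability is at most $2e^{-R^2/(4\chi)}$, and $2R+2\le4R$.
\end{proof}

The growth of $G$ enters only through the mean opinions. For $K\ge1$, let
$$\rho_K=\sum_{k=1}^K\frac{4^k}{V(2^k)}.$$
The usual energy estimate bounds differences of mean opinions by roughly $\rho_K^{-1/2}$. Testing against a level set as well improves this to $\rho_K^{-1}$.

\begin{lemma}[mean opinions]\label{lem:mean}
For all $t\ge1$ and $K\ge1$,
$$\|(I-Q)u(t)\|_\infty\le t^{-1/2}\qquad\hbox{and}\qquad\gamma\sup_e|\nabla_eu(t)|\le\frac5{\rho_K}+\frac{3V(2^K)}{\sqrt t}.$$
\end{lemma}

\begin{proof}
The matrix $2Q-I$ is stochastic. With $p_t(k)=2^{-t}\binom tk$, we have
$$Q^t-Q^{t+1}=\frac12\sum_k\big(p_t(k)-p_t(k-1)\big)(2Q-I)^k.$$
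The absolute values of the coefficients sum to $\max_kp_t(k)\le t^{-1/2}$, which proves the first bound.

Write $u=u(t)$, and fix an edge $(i,j)$ with $u_i>u_j$. Let $\phi=\Phi(\dist(i,\cdot))$, where $\Phi=1$ on $[0,1]$, $\Phi=0$ on $[2^K,\infty)$, and $\Phi$ decreases linearly by $4^k/(V(2^k)\rho_K)$ on $[2^{k-1},2^k]$ for $1\le k\le K$. The edges inside a ball of radius $2^k$ have total conductance at most $V(2^k)/4$. Hence
$$\mathscr{D}:=\sum_ec_e(\nabla_e\phi)^2\le\sum_{k=1}^K\frac{V(2^k)}4\Big(\frac{4^k}{2^{k-1}V(2^k)\rho_K}\Big)^2=\frac1{\rho_K}.$$
Let $m_e$ be the average of $\phi^2$ over the two ends of $e$, and put
$$X=\sum_ec_em_e(\nabla_eu)^2,\qquad Z=V(2^K)\,t^{-1/2}.$$
For any function $\sigma$ with $|\sigma|\le1$,
$$|\nabla_e(\phi^2\sigma)-m_e\nabla_e\sigma|\le|\nabla_e(\phi^2)|\le2\sqrt{m_e}\,|\nabla_e\phi|.$$
Also, $\sum_ec_e\nabla_e(\phi^2\sigma)\nabla_eu=\langle\phi^2\sigma,(I-Q)u\rangle\le Z$. By the Cauchy-Schwarz inequality,
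\begin{equation}\label{eq:test}
\sum_ec_em_e\nabla_e\sigma\,\nabla_eu\le Z+2\sqrt{X\mathscr{D}}.
\end{equation}
Taking $\sigma=u$ gives $X\le2Z+4\mathscr{D}$. Next take $\sigma=\one\{u\ge u_i\}$. Every term on the left of~\eqref{eq:test} is then nonnegative, and the edge $(i,j)$ contributes at least $\gamma(u_i-u_j)$. Therefore
$$\gamma(u_i-u_j)\le Z+X+\mathscr{D}\le3Z+5\mathscr{D}.\qedhere$$
\end{proof}

Put $g_t=\sup_{s\ge t/2}\sup_e|\nabla_eu(s)|$, and take $K=\lfloor(\log_2t)/12\rfloor$ for large $t$. If $V(r)=O(r^3)$, then Lemma~\ref{lem:mean} gives $g_t=O(\rho_K^{-1}+t^{-1/4})$. Summing the series that defines $\rho_K$, we obtain
\begin{align}
g_t&=O\big((\log t)^{\beta-1}\big)&&\hbox{if }V(r)=O(r^2(\log r)^\beta)\hbox{ with }0\le\beta<1,\label{eq:gO}\\
g_t&=o\big((\log t)^{-1/2}\big)&&\hbox{if }V(r)=o(r^2\sqrt{\log r}).\label{eq:go}
\end{align}
The last lemma compares the opinions with their means. It needs no growth assumption.

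\begin{lemma}[fluctuations]\label{lem:fluctuations}
There are $C,\kappa>0$, depending only on $\gamma$ and $\chi$, such that for every vertex $o$ and all integers $t\ge16$ and $R\ge1$,
\begin{equation}\label{eq:tail}
\PP\big(|x_o(t)-u_o(t)|>4Rg_t+4t^{-1/64}\big)\le2e^{-R^2/(4\chi)}+Ce^{-\kappa t^{1/64}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:L1}
\EE|x_o(t)-u_o(t)|\le C(g_t+t^{-1/64}).
\end{equation}
\end{lemma}

\begin{proof}
Take $B_s=A_{t-1-s}$, $n=\lfloor t^{1/4}\rfloor$ and $v=u(t-n)$. Then
$$x_o(t)-u_o(t)=\big(v_o-u_o(t)\big)+\big(\langle\xi_n,v\rangle-v_o\big)+M,$$
where, by telescoping $\langle\xi_s,u(t-s)\rangle$,
$$M=\sum_{s=n}^{t-1}\langle(B_s-Q)\xi_s,u(t-s-1)\rangle.$$
Lemma~\ref{lem:mean} gives $\|(I-Q)v\|_\infty\le\zeta:=\sqrt{2/t}$. Since $u(t)=Q^nv$, the first term is at most $n\zeta$ in absolute value. By Lemma~\ref{lem:subgaussian}, the second is at most $4Rg_t+n\zeta$, except with probability $2e^{-R^2/(4\chi)}$. Note that $2n\zeta\le3t^{-1/4}$.

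Let $h=t^{-1/32}$. By Lemma~\ref{lem:spreading}, $\|\xi_n\|_2\le h$ except with probability at most $Ce^{-\kappa t^{1/8}}$. Condition on $B_0,\dots,B_{n-1}$ and suppose that $\|\xi_n\|_2\le h$. Then Lemma~\ref{lem:martingale} applies to $M$ with $g=2$ and $W=h^2$. It shows that $|M|\ge t^{-1/64}$ has conditional probability at most $3\exp(-t^{1/64}/(8\chi))$. This proves~\eqref{eq:tail}. Since $|x_o(t)-u_o(t)|\le2$, integrating the tail over $[0,2]$ gives~\eqref{eq:L1}.
\end{proof}

In the next proof we use standard facts about electrical networks~\cite[Chapter 2]{LP}. We also use L\'evy's form of the Borel-Cantelli lemma: if events $H_k\in\mathcal{G}_k$ are adapted to a filtration, then almost surely infinitely many of them occur on the event $\sum_k\PP(H_k\mid\mathcal{G}_{k-1})=\infty$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:example}]
\emph{The graph.} For $k\ge1$, let $w(k)=k(1+\log k)^\beta$, and let $N_k$ be the largest power of two not exceeding $w(k)$. Then $N_1=1$ and $N_2=2$. Since $w(k)\le w(k+1)\le2w(k)$ for $k\ge2$, we have $N_{k+1}/N_k\in\{1,2\}$ for all $k$. Let $T$ be the rooted tree whose root has one child and whose vertices at depth $k\ge1$ have $N_{k+1}/N_k$ children each. It has $N_k$ vertices at depth $k$.

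Set $\ell_1=3$. Given $\ell_n$, let $T_n$ be $T$ truncated at depth $\lceil\exp(\ell_n^3)\rceil$, and set
$$\ell_{n+1}=2\ell_n+|T_1|+\dots+|T_n|.$$
To form $G$, start from the line $\mathbb{Z}$ and attach a copy of $T_n$ by its root at each of $\ell_n$ and $1-\ell_n$, for every $n$. This is a tree of maximum degree three. It is recurrent because the attached trees are finite. It has a reflection that acts on the line as $k\mapsto1-k$.

Consider a ball of radius $r\ge1$. It contains at most $2r+1$ vertices of the line. Suppose that it meets an attached tree, and let $n$ be the largest index of such a tree. If it also meets one of smaller index, then $2r\ge\ell_n-\ell_{n-1}\ge\ell_n/2$. So the trees of smaller index contribute at most $2\ell_n\le8r$ vertices. Now take either copy of $T_n$.
\begin{itemize}
\item If the center of the ball is outside this copy, or at depth at most $2r$ in it, then the copy contributes at most $1+3r\,w(3r)$ vertices.
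\item If the center is at depth $k>2r$, then the ball consists of descendants of a single vertex at depth $k-r$. It has at most $(2r+1)N_{k+r}/N_{k-r}=O(r)$ vertices, since $k+r<3(k-r)$.
\end{itemize}
Hence $V(r)=O(r^2(\log r)^\beta)$.

Call the edge $(0,1)$ the \emph{bridge}, and let $H$ be the component of $1$ when the bridge is removed. Give opinion $\epsilon$ to $H$ and opinion $0$ to the rest. After rescaling, $x(0)=1$ on $H$ and $x(0)=-1$ elsewhere.

Fix a $(q,\mu)$ marking rule, for which we can take $\gamma=\mu q(1-q)^4$. Below, $C$ and $\kappa$ are positive constants that do not depend on $n$. For large $n$, put
$$\ell=\ell_n,\qquad s=\lceil4\ell^2/\gamma\rceil,\qquad L=\lceil(1-q)^{-2s}\rceil.$$
Then $\kappa\ell^2\le\log L\le C\ell^2$, and $s<L<\exp(\ell^3)$.

\smallskip
\emph{The mean opinions up to time $L$.} Let $Z$ be the set of vertices at depth $L$ in the tree attached at $\ell$. For $i\in H$, let $\psi_i$ be the probability that the random walk with transition matrix $Q$, started at $i$, hits $Z$ before $\{1,2\}$. The effective resistance from $\ell$ to $2$ is $\mathcal{R}_1\ge\ell-2$. By Rayleigh monotonicity, the effective resistance from $\ell$ to $Z$ is
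$$\mathcal{R}_2\le\frac1\gamma\sum_{k=1}^L\frac1{N_k}\le C(\log L)^{1-\beta}\le C\ell^{2-2\beta}.$$
The walk returns from every other branch by recurrence. Thus the series law and $\beta\le1/2$ give
\begin{equation}\label{eq:psi}
\psi_\ell=\frac{\mathcal{R}_1}{\mathcal{R}_1+\mathcal{R}_2}\ge\kappa\ell^{2\beta-1}.
\end{equation}

The function $u(t)$ is odd under the reflection, so
$$u_1(t+1)=(1-2c_{(0,1)}-c_{(1,2)})\,u_1(t)+c_{(1,2)}\,u_2(t),$$
and both coefficients are nonnegative. Hence, for $i\in H$, $u_i(t)$ is the probability of surviving $t$ steps for a walk on $H$ started at $i$. This walk follows $Q$ away from $1$, and it can be killed only at $1$. If it hits $Z$ before $\{1,2\}$, it survives at least $L$ steps. Therefore
\begin{equation}\label{eq:barrier}
u_i(t)\ge\psi_i\qquad\hbox{for all }i\in H\hbox{ and }t\le L.
\end{equation}

\smallskip
\emph{An idle bridge.} Let $\mathcal{F}_t$ be generated by the marks at times before $t$. Let $S_t$ be the event that the bridge is unmarked at times $t,\dots,t+s-1$. It is independent of $\mathcal{F}_t$, and $\PP(S_t)=(1-q)^s\ge L^{-1/2}$.

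Given $S_t$, the matrices $A_t,\dots,A_{t+s-1}$ are still i.i.d. Their mean $\widetilde Q$ has conductance zero on the bridge and at least $\gamma$ on every other edge. Its rows agree with those of $Q$ outside $\{-1,0,1,2\}$. Let $\nu=\widetilde Q^s(1,\cdot)$, which is supported on $H$, and let $\nu'$ be its reflection. Then
\begin{equation}\label{eq:conditional}
\EE\big[x_1(t+s)-x_0(t+s)\mid\mathcal{F}_t,S_t\big]=\langle\nu-\nu',x(t)\rangle=:Y_t.
\end{equation}

Let $(X_k)$ be the walk with transition matrix $\widetilde Q$ started at $1$, and let $\tau$ be its hitting time of $\ell$. At most $2\ell$ vertices are accessible before $\tau$. Since $\widetilde Q$ is symmetric, the expected number of visits to any of them before $\tau$ is at most the expected number of visits to $1$. The latter equals the effective resistance from $1$ to $\ell$, which is at most $\ell/\gamma$. So $\EE\tau\le2\ell^2/\gamma$ and $\PP(\tau\le s)\ge1/2$.

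We have $\widetilde Q\psi\ge\psi$ on $H\setminus Z$, because $\psi$ vanishes on $\{1,2\}$ and is harmonic at the other vertices of this set. The walk cannot reach $Z$ in $s$ steps, so $(\psi_{X_k})_{k\le s}$ is a submartingale. Optional stopping gives
$$\langle\nu,\psi\rangle=\EE\psi_{X_s}\ge\EE\psi_{X_{\tau\wedge s}}\ge\psi_\ell/2.$$
By~\eqref{eq:barrier} and the reflection symmetry,
\begin{equation}\label{eq:meanY}
\EE Y_t=2\langle\nu,u(t)\rangle\ge\psi_\ell\qquad\hbox{for all }t\le L.
\end{equation}

\smallskip
\emph{Repeated trials.} The \emph{trials} of stage $n$ are the multiples $t$ of $s$ in $[L/2,L-s]$. There are at least $L/(4s)$ of them. Call a trial \emph{good} if $Y_t\ge\psi_\ell/2$, and \emph{successful} if $x_1(t+s)-x_0(t+s)\ge\psi_\ell/4$.

By~\eqref{eq:gO} and~\eqref{eq:L1}, every trial satisfies
$$\EE|Y_t-\EE Y_t|\le C(\log t)^{\beta-1}\le C\ell^{2\beta-2}.$$
Together with~\eqref{eq:psi} and~\eqref{eq:meanY}, this shows that a trial fails to be good with probability at most $C/\ell$. By Markov's inequality, fewer than half of the trials of stage $n$ are good with probability at most $C/\ell_n$. This bound is summable. So, almost surely, at least half of the trials are good at every sufficiently late stage.

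Opinion differences are at most $2$. Hence~\eqref{eq:conditional} implies that, at a good trial,
$$\PP(\hbox{success}\mid\mathcal{F}_t)\ge\PP(S_t)\,\frac{\psi_\ell}8\ge\frac{\psi_\ell}{8\sqrt L}.$$
Almost surely, for all large $n$, these conditional probabilities sum over stage $n$ to at least $\psi_\ell\sqrt L/(64s)$, which tends to infinity. For large $n$, the intervals $[t,t+s)$ belonging to distinct trials are disjoint, also across stages. By L\'evy's lemma, infinitely many trials are successful almost surely. At each of them, $t'=t+s$ lies in $[L/2,L]$, so~\eqref{eq:psi} gives
$$x_1(t')-x_0(t')\ge\psi_\ell/4\ge\kappa(\log t')^{\beta-1/2}.$$
Undoing the rescaling completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:consensus}]
For every edge $(i,j)$,
\begin{equation}\label{eq:triangle}
|x_i(t)-x_j(t)|\le|x_i(t)-u_i(t)|+g_t+|u_j(t)-x_j(t)|.
\end{equation}
Take $R=\lceil\sqrt{8\chi\log t}\,\rceil$ in~\eqref{eq:tail}. The right-hand side of~\eqref{eq:tail} is then summable in $t$. By the Borel-Cantelli lemma, almost surely, for every edge $(i,j)$ and all sufficiently large $t$ depending on the edge,
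\begin{equation}\label{eq:as}
|x_i(t)-x_j(t)|\le C\big(g_t\sqrt{\log t}+t^{-1/64}\big),
\end{equation}
where $C$ depends only on $\chi$. By~\eqref{eq:go}, the right-hand side tends to zero. Since $G$ is connected, the triangle inequality along a path extends the conclusion to any two vertices.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rates}]
For $t\ge16$, the bound on the expectation follows from \eqref{eq:triangle}, \eqref{eq:L1} and~\eqref{eq:gO}. Enlarging $C$ covers the smaller values of $t$. The estimate~\eqref{eq:as} was derived without a growth assumption, and inserting~\eqref{eq:gO} into it gives the almost sure bound. Summing over the $d$ coordinates and undoing the rescaling gives the stated inequalities.
\end{proof}

\section{Statements and Declarations}
\subsection{Competing Interests}
None are declared.

\subsection{Data availability}
This work is theoretical and involves no data.

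\end{document}
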